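# Group Mutual Exclusion in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the number of shared bits needed to solve the **Group Mutual Exclusion (GME) Problem** with atomic multi-writer read/write registers. For $N\ge2$ processes and a known set of $M\ge2$ sessions, it is $\Theta(N+\log M)$. Thus the usual session variable per process, which costs $N\log M$ bits in all, is unnecessary. Our space-optimal algorithm satisfies *Mutual Exclusion, Starvation Freedom, Bounded Exit, Concurrent Entry* and *First Come First Served*. All its registers have constant size, and it makes $O((N+\log M)^2)$ Remote Memory References (RMRs) per invocation in the Cache-Coherent model. We also give a simple algorithm with the same five properties and $O(N)$ RMRs that uses the session variables and only $O(N)$ further registers of constant size. It answers a question of He, Gopalakrishnan and Gafni.

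## 1 Introduction

Joung's *Group Mutual Exclusion (GME)* problem [10] relaxes Dijkstra's mutual exclusion problem [5] by letting compatible processes share a resource. A process leaves its *Remainder Section* with a request for a *session*. It then runs an *Entry Section*, the *Critical Section (CS)* and an *Exit Section*. These three sections form an *invocation*, throughout which the process is *active*. Active processes *conflict* when they request different sessions. A solution must have four properties.

- **P1 Mutual Exclusion:** Processes that are in the CS together have the same session.
- **P2 Starvation Freedom:** If every stay in the CS is finite, so is every stay in the entry section.
- **P3 Bounded Exit:** The exit section takes a bounded number of steps.
- **P4 Concurrent Entry:** There is a bound on the number of steps that a process can take in its entry section during a period in which no active process conflicts with it.

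For fairness, the entry section starts with a *doorway*, which takes a bounded number of steps. An invocation *doorway precedes* another if its doorway ends before the other's begins. Hadzilacos [7] added the following requirement.

- **P5 First Come First Served (FCFS):** An invocation is never overtaken on its way to the CS by a conflicting invocation that it doorway precedes.

### 1.1 Model

We use the model of He, Gopalakrishnan and Gafni [8]. There are $N\ge2$ deterministic asynchronous processes $P_1,\dots,P_N$, and every active process eventually takes another step. The sessions are $1,\dots,M$, where $M\ge2$. Processes communicate by atomic reads and writes of shared registers, and a register may have several writers.

A register with $v\ge 2$ possible values occupies $\lceil\log v\rceil$ bits, with logarithms in base 2. *Space* is the total over all shared registers. Private memory and local computation are free.

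*Time* is the worst-case number of RMRs per invocation in the Cache-Coherent (CC) model. Every write is an RMR. A read is an RMR unless the process has read that register before and nobody has written it since.

### 1.2 Our Contribution and Related Work

Hadzilacos [7] first achieved P1 through P5, with $\Theta(N^2)$ registers. Jayanti, Petrovic and Tan [9] reduced the number of registers to $O(N)$; see also [15]. He et al. [8] showed that both algorithms need $\Omega(N^2)$ RMRs. They obtained $O(N)$ RMRs with $O(N)$ registers holding token numbers up to $N+1$, and asked whether registers bounded by a constant would do. Aravind [1] gave another read/write algorithm with linear time and linearly many registers. The faster algorithms of Bhatt and Huang [3] and of Maor and Taubenfeld [12] use stronger instructions.

He et al. attribute the size of the session variables to the application and exempt them when bounding registers. Our first algorithm, in Section 2, answers their question under that convention. It is a short combination of known techniques.

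Our main subject is the convention itself. Every earlier read/write solution that we know of keeps a session variable for each process, and for large $M$ these variables dominate the space. They also seem hard to avoid. A process may stall just after its doorway. By P4 and P5, a newcomer must then be able to tell whether it has the same session. So a session has to be made public in a bounded number of steps, while other stalled processes are about to overwrite any common area.

Section 3 shows that session variables are indeed unavoidable when, as in [8], there are only constantly many multi-writer bits. It also gives a general lower bound of $\max(N,\log M)$ bits. Section 4 contains our main result, an algorithm that meets this general bound up to a constant factor. Constantly many bits per process therefore suffice even for $2^N$ sessions. As far as we know, this is new even without P5.

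**Table 1.** Read/write algorithms satisfying P1 through P5

| Algorithm | RMR | Shared bits | Largest register (bits) |
|---|---|---|---|
| Hadzilacos [7] | $\Omega(N^2)$ | $\Theta(N^2+N\log M)$ | $\Theta(\log M)$ |
| Jayanti et al. [9] | $\Omega(N^2)$ | $\Theta(N\log M)$ | $\Theta(\log M)$ |
| He et al. [8] | $O(N)$ | $\Theta(N\log NM)$ | $\Theta(\log NM)$ |
| This work (**Tournament GME**) | $O(N)$ | $\Theta(N\log M)$ | $O(1)$, except session variables |
| This work (**Coded GME**) | $O((N+\log M)^2)$ | $\Theta(N+\log M)$ | $O(1)$ |

We borrow several ideas. Cyclic turn counters come from [11, 9], and letting a process abandon an ordinary lock when it sees no conflict comes from [9]. A global color appears in [17, 8]. Detecting disagreement by writing marks and then reading is the conflict detector idea of [2]. He et al. exploit the fact that every process conflicts with one member of a conflicting pair, and so do we. Our prefix code is a code in the Rosenbloom–Tsfasman metric [16], akin to universally decodable matrices [6]. What we believe is new is the use of such a code to bound the doorway.

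## 2 Constant-Size Tokens in Linear Time

The Tournament GME Algorithm is shown in Figure 1. Its doorway is lines 2–5. It uses a balanced binary tree with one leaf per process and a Peterson lock at each internal node [13, 14]. Throughout the paper, conditions are evaluated from left to right and only as far as necessary.

**Figure 1.** Tournament GME Algorithm, for $P_i$ with session $s$

```
Shared:  Session[1..N], initially 0
         Turn[1..N] in (Z5 × Z3) ∪ {⊥}, initially ⊥
         bits Flag[v][0], Flag[v][1], Victim[v] for each node v, initially 0
Private: a, b, initially 0 and kept between invocations

 1  REMAINDER SECTION
 2  Session[i] := s
 3  for j := 1 to N do seen[j] := Turn[j]
 4  b := (b+1) mod 3;  if s is not my previous session then a := (a+1) mod 5
 5  Turn[i] := (a,b)
 6  for j := 1 to N do wait until Session[j] ∈ {0,s} or Turn[j] ∉ {⊥, seen[j]}
 7  k := 1
 8  for each internal node v from leaf i up to the root, as long as k ≤ N, do
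 9      d := my side of v;  Flag[v][d] := 1;  Victim[v] := d
10      wait until Flag[v][1−d] = 0 or Victim[v] ≠ d or SCAN()
11  CRITICAL SECTION
12  reset the flags set in line 9, from the top down
13  Turn[i] := ⊥;  Session[i] := 0

SCAN(): while k ≤ N and Session[k] ∈ {0,s} do k := k+1
        return (k > N)
```

Line 6 enforces FCFS. A process then enters the CS either by winning the tournament or by seeing each process, at some moment, without a conflicting request. The second way is safe because any later conflicting request is held up in line 6. The proof of the following theorem is in Appendix I.

**Theorem 1.** *The Tournament GME Algorithm satisfies P1 through P5 with $O(N)$ RMRs in the CC model. Besides one session variable per process, it uses $O(N)$ read/write registers with at most 16 values each.*

## 3 The Cost of Session Variables

A process that is alone in the CS must leave enough information for others to recognize its session. Also, the covering argument of Burns and Lynch [4] needs only two sessions. These observations give the following bounds, proved in Appendix II.

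**Theorem 2.** *Every read/write algorithm satisfying P1 through P4 uses at least $\max(N,\log M)$ shared bits. If its multi-writer registers occupy $b$ bits in all, then the single-writer registers of each process occupy at least $\log M-b$ bits.*

To use much less than $N\log M$ bits, the processes must therefore write their sessions into a common area.

## 4 Coded GME Algorithm

Let $T=N+2\lceil\log M\rceil$. We encode each session $s$ in two ways, as a set $m(s)$ of *marks* and as $N$ *streams* $h_j(s)$, one for each process. Write $\mathrm{lcp}$ for the length of the longest common prefix of two strings.

**Lemma 1.** *There are sets $m(s)\subseteq\{1,\dots,8T\}$ and strings $h_j(s)\in\{0,1,2,3\}^T$ such that, for all sessions $s\ne t$,*

$$|m(s)\setminus m(t)|>N\qquad\text{and}\qquad\sum_{j=1}^N \mathrm{lcp}\big(h_j(s),h_j(t)\big)<T .$$

The proof is probabilistic. The codes are fixed in advance, and the algorithm itself is deterministic.

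The algorithm is given in Figures 2–4. Its doorway is lines 2–6. Colors are taken modulo 4, and arrays of bits are read and written one bit at a time.

**Figure 2.** Header for the Coded GME Algorithm

```
Epoch variables:
  Color in Z4, initially 0;   Alarm: bit, initially 0
  Claim[1..N] in Z4 ∪ {⊥}, initially ⊥
  for each color c:
    Label[c]: bit array holding a number in 0..M, initially 0
    Marks[c][1..8T], Fresh[c][1..N]: bits, initially 0
    Len[c]: T+2N bits holding N numbers, each written as a run of 1s
            ended by a 0, and padded with 0s; initially all 0
    Sample[c][1..N]: same type as Out, initially ⊥
Other shared variables:
  Out[1..N] in ({0,1} × {0,1,2,3}) ∪ {⊥}, initially ⊥
  Turn[1..N] in Z5 ∪ {⊥}, initially ⊥
  State[1..N] in {idle, busy, ready, parked}, initially idle
  Stop, Hold: bits, initially 0
  Lock: the tournament of Figure 1, without SCAN
Private: c, r, pred, and turn (kept between invocations)
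```

**Figure 3.** Coded GME Algorithm, for $P_i$ with session $s$

```
 1  REMAINDER SECTION
 2  State[i] := busy
 3  r := PUBLISH()
 4  if r ≠ GO then
 5      read each Turn[j] once;  pred := {(j, value read) : value read ≠ ⊥}
 6      turn := (turn+1) mod 5;  Turn[i] := turn
 7  loop
 8      if r = CANDIDATE then r := ADVANCE()
 9      if r = GO then goto 16
10      while r = ALARM and Stop = 0 do
11          PRUNE()
12          if pred = ∅ and Hold = 0 and TAKEHOLD() then { LEAD(); goto 16 }
13      PRUNE();  State[i] := parked
14      wait until Stop = 0
15      r := PUBLISH()
16  CRITICAL SECTION
17  if r = GO then Claim[i] := ⊥ else Hold := 0
18  Turn[i] := ⊥;  State[i] := idle
```

**Figure 4.** Methods for the Coded GME Algorithm

```
PUBLISH():
19  if Stop = 1 then return STOP
20  if Alarm = 1 then r := ALARM else r := ATTEMPT()
21  while r = FAIL do
22      Claim[i] := ⊥
23      if exactly 3k attempts of this call have failed, with 1 ≤ k ≤ T, then
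            Out[i] := (k mod 2, k-th symbol of h_i(s))
24      r := ATTEMPT()
25  Out[i] := ⊥;  State[i] := ready;  return r

ATTEMPT():
26  c := Color;  Fresh[c][i] := 1;  Fresh[c+1][i] := 1;  CHECK
27  if Label[c] = s then
28      CHECK;  Claim[i] := c
29      if not CLASH(c+1) then { CHECK;  return CONFIRM(c) }
30      Claim[i] := ⊥
31  for each x ∈ m(s) do { CHECK;  Marks[c+1][x] := 1 }
32  if CLASH(c+1) then { CHECK;  Alarm := 1;  return ALARM }
33  CHECK;  Claim[i] := c+1
34  CHECK;  return CANDIDATE

ADVANCE():
35  repeat
36      if ALLOWED() then COMMIT() else if Alarm = 1 then return ALARM
37  until Color ≠ c
38  return CONFIRM(c+1)

COMMIT():
39  Label[c+1] := s
40  Len[c+1] := (l_1,...,l_N), where l_j = |w_j| if w_j is a prefix
                of h_j(s), and l_j = 0 otherwise
41  for j := 1 to N do Sample[c+1][j] := Out[j]
42  clear every bit of Marks[c+3] and Fresh[c+3]
43  Color := c+1

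LEAD():
44  Stop := 1
45  for each j ≠ i do wait until State[j] ∈ {idle, parked}
46  give all epoch variables their initial values
47  Stop := 0
48  for each j ≠ i do wait until State[j] ∈ {idle, ready}

CHECK:      if Color ≠ c or Fresh[c][i] = 0 or Fresh[c+1][i] = 0
            then return FAIL from ATTEMPT
CLASH(d):   read Marks[d];  return (more than N of its 1s lie outside m(s))
CONFIRM(d): if CLASH(d) then { Alarm := 1; return ALARM } else return GO
PRUNE():    for each (j,v) ∈ pred, remove it if Turn[j] ≠ v
TAKEHOLD(): acquire Lock;  won := (Hold = 0);  if won then Hold := 1;
            release Lock;  return won
```

The method ALLOWED runs four tests in order and returns true if all pass.

1. *Hold test:* Hold is 0.
2. *Claim test:* for each $j$, either Fresh$[c][j]=0$ or Claim$[j]\ne c$.
3. *Stream test:* read Label$[c]$, Len$[c]$ and Sample$[c]$, and compute words $w_1,\dots,w_N$ as below. For each $j$, either $w_j$ is a prefix of $h_j(s)$ or Out$[j]=\bot$.
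4. *Alarm test:* Alarm is 0.

The word $w_j$ is empty if Sample$[c][j]=\bot$. Otherwise let Sample$[c][j]=(b,x)$, let $\ell$ be the $j$-th number in Len$[c]$, and let $t=\text{Label}[c]$. Then $w_j$ consists of the first $\ell$ symbols of $h_j(t)$, followed by $x$ if $b\ne\ell\bmod 2$.

We now explain the design.

**Epochs.** Let $E$ be the number of changes of Color since the epoch variables were last initialized. We call $E$ the current *epoch*. Each epoch after the first has one session, its *label*. A process with that session may *join* the epoch in line 29. Any other process writes its marks and tries to become a *candidate* for the next epoch in line 34. After the CHECK in either line, the process *owns* the epoch in question until its Claim is reset. Four colors suffice because of the following invariant.

**Invariant 1.** *While some process owns epoch $f$, we have $E\in\{f-1,f\}$.*

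A slow process may write a mark into an array that has since been reused. Nobody may wait for it, because its session is unknown. However, it checks before each such write, so it leaves at most one obsolete mark. This explains the threshold $N$ in CLASH.

**Alarms.** Alarm is set only when two conflicting processes are certain to stay active. Every process conflicts with one of them, so all may wait. A process with no remaining predecessor becomes the *leader*. It parks the others, resets the epoch variables, and lets the others publish again. Only then does it enter the CS, alone.

**Streams.** The remaining difficulty is that a fast process can change the epoch again and again, so that every attempt of a slow process fails. The slow process therefore sends its stream, one symbol at a time, through its constant-size register Out. Processes that change the epoch record these symbols. They must wait if the record contradicts their own session, and P4 allows this. Once a whole stream is recorded, the label can no longer change and an attempt succeeds.

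Recording $N$ partial streams would seem to cost at least as much as $N$ session variables. But apart from their newest symbols, all recorded streams agree with two consecutive labels, and these labels differ. By Lemma 1, the *total* recorded length is less than $T+N$.

The full proof is in Appendix III.

**Theorem 3.** *For all $N,M\ge2$, the Coded GME Algorithm satisfies P1 through P5 using $O(N+\log M)$ multi-writer read/write registers with at most 9 values each. Its RMR complexity in the CC model is $O((N+\log M)^2)$.*

By Theorems 2 and 3, GME takes $\Theta(N+\log M)$ bits, with or without FCFS. In particular, if no variable is exempt, then $O(N)$ registers of constant size suffice exactly when $M=2^{O(N)}$. For constant $M$, Theorem 1 gives optimal space together with linear time. We leave open whether optimal space and $O(N+\log M)$ RMRs can be achieved together for all $M$.

## Appendix I: Proof of Correctness of the Tournament GME Algorithm

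Line numbers refer to Figure 1. A process *wins* a node if it leaves line 10 by one of the first two conditions.

**Lemma 2.** *At most one process at a time has won the root and not yet reset its flag there. Nobody waits forever in line 10. Apart from SCAN, each node costs $O(1)$ RMRs.*

*Proof.* A process climbs past a node only by winning it, and it resets its flags from the top down. By induction from the leaves, assume that each side of $v$ is used by one process at a time. The two users cannot both have won, since the later one to write Victim$[v]$ would find both conditions false. This proves the first claim.

Suppose $P_i$ waits at $v$ on side $d$. A process arriving on the other side writes Victim$[v]$ and thereby releases $P_i$ for good. So $P_i$ observes $O(1)$ writes at $v$. It can wait forever only if Victim$[v]=d$ and a single process keeps the other flag set forever. That process must then wait forever at a higher node. Choosing $v$ as high as possible gives a contradiction. ∎

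**Lemma 3.** *Fix an invocation of $P_i$ and a process $P_j$. The following hold until $P_i$ reaches line 13.*

*(a) A conflicting invocation of $P_j$ that executes line 2 after $P_i$ executes line 5 does not pass line 6.*

*(b) At most two conflicting invocations of $P_j$ execute line 2 after $P_i$ does.*

*(c) If a conflicting invocation of $P_j$ executes line 5 after $P_i$ does, the pair it writes differs from $P_i$'s seen$[j]$.*

*Proof.* (a) The invocation records the current value of Turn$[i]$ and waits for it to change.

(b) The first such invocation passes line 6 only after reading Turn$[i]\ne\bot$. So (a) applies to the second.

(c) This is clear if seen$[j]=\bot$. Otherwise let $I$ be the invocation that wrote seen$[j]$, and let $I'$ be the later one. By (b), at most one invocation strictly between them conflicts with $P_i$. Every change of session involves an invocation that conflicts with $P_i$, so there are at most four changes from $I$ to $I'$. If there is any change, the values of $a$ differ. If there is none, then $I'$ is the first or second invocation after $I$, and the values of $b$ differ. ∎

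*Proof of Theorem 1.* FCFS is Lemma 3(a). Bounded exit and the space bound are immediate. In the absence of conflicts, line 6 does not block and SCAN returns true, which gives concurrent entry.

Suppose conflicting processes $P_i$ and $P_j$ are both in the CS. By Lemma 2, one of them, say $P_i$, entered through SCAN. It read Session$[j]$ after its own line 5 and before $P_j$'s current invocation executed line 2. This contradicts Lemma 3(a).

Suppose some invocations wait forever in line 6. Let $P_i$ be the one that executed line 5 first, and suppose it waits for $P_j$. By Lemma 3(b), a single conflicting invocation of $P_j$ lasts forever. By Lemma 2 it also waits in line 6, so it executed line 5 after $P_i$. Lemma 3(c) then releases $P_i$, a contradiction.

Finally, consider the wait for $P_j$ in line 6 or in SCAN. Every iteration but the last reads Session$[j]$ during one of at most three conflicting invocations. Each of these writes Session$[j]$ and Turn$[j]$ twice. So the wait costs $O(1)$ RMRs, and the total is $O(N)$. ∎

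## Appendix II: Proof of the Lower Bounds

Run $P_i$ alone from the initial configuration, with session $s$, until it is in the CS. Let $\mu_s$ be the resulting memory contents. By P4, another process running alone from there with session $s$ enters the CS. If $\mu_s=\mu_t$ for some $t\neq s$, it also enters while $P_i$ is in the CS with session $t$, contrary to P1. So the $M$ contents are distinct. They differ only in registers that $P_i$ can write, which proves both bounds involving $\log M$.

For the bound $N$ we follow Burns and Lynch [4]. We may assume that there are finitely many registers. Call a configuration *quiet* if no process is active. We prove the following by induction on $k\le N$.

> From any reachable quiet configuration, $P_1,\dots,P_k$ can reach a configuration $C$ in which they are about to write $k$ distinct registers. They can also reach a quiet configuration with the same memory contents as $C$.

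The case $k=0$ is trivial. Assume the claim for some $k<N$. Use it to reach $C_1$, let the $k$ processes perform their pending writes, and let them finish their invocations, which is possible by P2 and P3. Repeat this to obtain $C_2,C_3,\dots$. Some $C_t$ and $C_u$ with $t<u$ have the same set $W$ of registers about to be written.

Since $C_t$ looks quiet to $P_{k+1}$, this process enters the CS when run alone from $C_t$ with session 1. On the way it must write outside $W$. Otherwise the pending writes would erase all its traces, the other processes could finish, and a process other than $P_{k+1}$ could enter with session 2.

Stop $P_{k+1}$ just before its first write outside $W$, and continue the original execution from $C_t$ to $C_u$. The memory contents are those of $C_u$, and $k+1$ distinct registers are about to be written. This completes the induction, and $k=N$ proves Theorem 2. ∎

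## Appendix III: Proof of Correctness of the Coded GME Algorithm

*Proof of Lemma 1.* Give each session a uniformly random word in $\{0,1,2,3\}^{2T}$, and let $m(s)$ be its set of (position, symbol) pairs. Two words differ in at most $N$ positions with probability at most $2^{2T}4^{-(2T-N)}=4^{N-T}\le M^{-2}$.

Choose the streams uniformly and independently too. If the sum for $s$ and $t$ is at least $T$, then their streams agree on prefixes of some lengths $\ell_1,\dots,\ell_N$ with sum exactly $T$. There are at most $2^{T+N}$ such tuples, so this has probability at most $2^{T+N}4^{-T}\le M^{-2}$. The total failure probability is at most $2\binom M2M^{-2}<1$. ∎

Line numbers now refer to Figures 3 and 4. A *round* lasts from the moment a leader sets Hold until it clears Hold in line 17. Rounds are disjoint by Lemma 2. A process is *stopped* from the moment it reads Stop $=1$ in line 10 or 19 until it next sets its State to ready.

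**Lemma 4.** *From the end of line 45 through line 47, every process other than the leader is inactive, has not yet read Stop in its doorway, or is stopped. None of them accesses an epoch variable in that period. Every stopped process completes PUBLISH in line 15, with a result other than STOP, before the leader finishes line 48.*

*Proof.* By induction on rounds, nobody is stopped when the round begins. If line 45 finds $P_j$ parked, then $P_j$ was stopped in this round and stays in line 14 until line 47. If it finds $P_j$ idle, then any later call of PUBLISH that reads Stop before line 47 returns STOP. This proves the first two claims.

At line 47, a stopped process has State busy or parked. This remains so until its PUBLISH in line 15 sets State to ready, and line 48 waits for that. No other round can set Stop in the meantime. ∎

The executions of line 47 divide time into *eras*. By Lemma 4, each era starts with the epoch variables initialized and with no pending access to them. Statements about epochs refer to a single era, up to its line 46.

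An attempt that passes line 26 *has epoch* $e$ if $E=e$ when its first CHECK reads Color. The *opener* of epoch $f\ge1$ is the process whose write makes $E=f$. Its session is the label $\lambda_f$, and we put $\lambda_0=0$. Epoch $f$ is *closed* once some candidate for $f+1$ has passed the claim test. Epochs used as array indices are reduced modulo 4.

**Lemma 5.** *Invariant 1 holds, and so do the following.*

*(a) Color $=E\bmod4$. No bit of Marks$[f]$ or Fresh$[f]$ is cleared while $E\in\{f-1,f\}$. The opener of $f$ passes ALLOWED and clears Marks$[f+2]$ and Fresh$[f+2]$ while $E=f-1$.*

*(b) Every successful CHECK of an attempt of epoch $e$ reads Color while $E=e$. An attempt fails only if $E$ changes during it. If it fails after line 26, then $E>e$ by that time.*

*(c) All attempts of epoch $f-1$ that pass the CHECK in line 33 have the same session, and it differs from $\lambda_{f-1}$. Label$[f]$ holds $\lambda_f$ while $E\in\{f,f+1\}$. All owners of $f$ have the same session, and epoch 0 has no owner.*

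*(d) Nobody owns a closed epoch.*

*Proof.* We use induction on steps, assuming that Invariant 1 has held before the current step.

(a) COMMIT is executed only by candidates. A candidate for $g$ writes color $g$ and clears the arrays of color $g+2$, and it does so while $E\in\{g-1,g\}$. All three statements follow.

(b) Suppose a CHECK reads the right color when $E\ne e$. Then $E\ge e+4$. The opener of $e+2$ has cleared Fresh$[e][i]$ since $P_i$ set it, so the CHECK fails. The other statements hold because, while $E=e$, Color is constant and neither Fresh$[e]$ nor Fresh$[e+1]$ is cleared.

(c) By (b), two such attempts execute lines 27–32 within epoch $f-1$. The one that finishes line 31 later sees all the marks of the other. It finds no clash, so their sessions are equal by Lemma 1.

Hence all candidates for $f$ write the same bits into Label$[f]$, and the opener writes all of them. No other process writes this array while $E\in\{f,f+1\}$. A process that joins $f$ reads the label between two successful CHECKs, so its session is $\lambda_f$. This is impossible for $f=0$.

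Finally, an attempt of epoch $f-1$ with session $\lambda_{f-1}$ that runs through line 32 within that epoch must have found a clash in line 29. It finds the clash again in line 32.

(d) Let $R$ be the candidate that closes $f$. Its claim test runs while $E=f$. Suppose $P_j$ owns $f$ at the end of that test or later.

If $P_j$ is a candidate for $f$, it wrote its claim during epoch $f-1$. If $P_j$ joined $f$, its session differs from that of $R$, and it found no clash in line 29 during epoch $f$. So it wrote its claim before $R$ finished line 31. In both cases the claim is present throughout the test. Before writing the claim, $P_j$ read Fresh$[f][j]=1$ with $E\in\{f-1,f\}$, so by (a) this bit is also set throughout the test. The test therefore fails, a contradiction.

It remains to extend the invariant. An owner of $f$ exists only when $E\ge f-1$. If $E>f$, then $f$ is closed and has no owner. ∎

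We note three consequences.

- **(F1)** CONFIRM$(f)$ is executed only by an owner of $f$, while $E=f$.
- **(F2)** In an era begun by a leader, $E=0$ and nobody obtains GO until that leader clears Hold. This follows from the hold test.
- **(F3)** After Alarm is set, $E$ changes at most once more in that era. This follows from the alarm test.

The next three lemmas show that each reason for waiting reflects a real conflict.

**Lemma 6.** *If a claim test for color $f\bmod 4$ fails at index $j$, with both reads in epoch $f$, then $P_j$ is active with session $\lambda_f$ at the second read.*

*Proof.* The claim was written by an attempt of some epoch $a\le f$ with $a\equiv f$ or $a\equiv f-1\pmod 4$. Process $P_j$ is still active and has begun no other attempt. If $a\le f-4$, then the opener of $f-2$ cleared Fresh$[f][j]$ after $P_j$ last set it, and the first read would return 0. If $a=f$, then $P_j$ found its session equal to the label between two successful CHECKs. If $a=f-1$, Lemma 5(c) applies. ∎

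**Lemma 7.** *Once Alarm is set in an era, two conflicting processes remain active until a leader has ended that era and cleared Hold. In particular, two conflicting processes are active whenever Alarm, Stop or Hold is 1.*

*Proof.* Let $P$, with session $s$, set Alarm after CLASH$(f)$ returns true. This call ran either in line 32 during epoch $f-1$ or in CONFIRM during epoch $f$.

Each 1 that $P$ read was last written by an attempt whose epoch is either $f-1$ or at most $f-5$. In the second case, the write took place when $E\ge f-3$, because the opener of $f-2$ cleared that bit. A process makes at most one such write, since its next CHECK fails and its later attempts have epoch at least $f-3$. But $P$ saw more than $N$ marks outside $m(s)$. Hence some process $Q$ with a different session wrote a mark in an attempt of epoch $f-1$. By Lemma 5(b), this invocation of $Q$ owns no epoch below $f$ in this era.

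We claim that it does not obtain GO in this era. There are two cases.

1. *$P$ was in CONFIRM.* Then $P$ owns $f$, so $Q$ does not. Moreover, $P$ keeps its claim for the rest of the era, so $E$ stays $f$.
2. *$P$ was in line 32.* Already in epoch $f-1$, Marks$[f]$ contains $m(s)$ and more than $N$ other marks. So every CONFIRM$(f)$ finds a clash, whatever the caller's session. The opener of $f$, if there is one, keeps its claim, and $E$ stays at most $f$.

In both cases the claim follows from (F1). Process $P$ does not obtain GO in this era either. By (F2), neither invocation ends before the next leader clears Hold.

For the last statement, a process becomes a leader only after Alarm has been set in the current era. ∎

We turn to the streams. Once $f$ is closed, Lemma 5(d) and Invariant 1 show that Label$[f]$, Len$[f]$ and Sample$[f]$ are not written while $E\le f+1$. So all candidates for $f+1$ compute the same words, which we denote by $w_j^f$. They have the same session, so they write the same bits into Len$[f+1]$.

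For $f=0$ all the words are empty. For $f\ge1$, the $j$-th length written is at most $1+\mathrm{lcp}(h_j(\lambda_f),h_j(\lambda_{f+1}))$. Since $\lambda_f\ne\lambda_{f+1}$, the lengths sum to less than $T+N$. **They therefore fit into Len$[f+1]$.**

**Lemma 8.** *Suppose that at time $\tau$, process $P_j$ is in a call of PUBLISH with session $s$ and Out$[j]\ne\bot$. Let $u_0$ be the epoch when the call read Stop, and let $u_k$ be the epoch when it wrote its $k$-th symbol. If $f\ge u_0+2$ is closed by time $\tau$, then $w_j^f$ is a prefix of $h_j(s)$. If, in addition, all $T$ symbols have been written and $f\ge u_T+2$, then $w_j^f=h_j(s)$.*

*Proof.* Three more attempts fail before each new symbol, so $u_{k+1}\ge u_k+3$ by Lemma 5(b).

The final value of Sample$[f][j]$ was read from Out$[j]$ by a candidate for $f$. That read occurred while $E\in\{f-1,f\}$, after $f-1$ was closed and before $f$ was closed. For the epochs under consideration, these reads thus occur in order, during the call and before $\tau$.

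Let $k_f$ be the number of symbols written before the read for $f$. The spacing of the $u_k$ gives $k_{u_0+2}=0$ and $k_f-k_{f-1}\in\{0,1\}$. We show by induction that $w_j^f$ is the prefix of $h_j(s)$ of length $k_f$, which proves both statements.

If $k_f=0$, the sample is $\bot$ and the word is empty. Otherwise the induction hypothesis applies to $f-1$. We claim that $w_j^{f-1}$ is also a prefix of $h_j(\lambda_f)$. This is trivial if the word is empty. If it is not, then Out$[j]\ne\bot$ from the closing of $f-1$ until $\tau$, and the opener of $f$ passed the stream test in that interval.

So the $j$-th number in Len$[f]$ is $k_{f-1}$, and that many symbols of $h_j(\lambda_f)$ reproduce $w_j^{f-1}$. The parity bit in the sample causes the next symbol of $h_j(s)$ to be appended exactly when $k_f=k_{f-1}+1$. ∎

**Lemma 9.** *PUBLISH, and hence the doorway, takes $O(T^2)$ steps.*

*Proof.* An attempt takes $O(T)$ steps. Suppose that $3T+4$ attempts fail in one call by $P_j$. Then $E$ reaches $u_T+4$ while Out$[j]\ne\bot$. By Lemma 8 and the stream test,

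$$h_j(\lambda_{u_T+3})=h_j(s)=h_j(\lambda_{u_T+4}).$$

These two labels differ, which contradicts Lemma 1. ∎

**Lemma 10.** *If PRUNE keeps an entry $(j,v)$, then $P_j$ is still in the invocation in which that entry was recorded.*

*Proof.* An *event* is an increase of $E$ or the end of an era. Consider two consecutive reads of Turn$[j]$ in one invocation of $P_i$.

At most one era ends between them. Indeed, between two such ends, $P_i$ must complete line 15 and then park again, which includes a call of PRUNE. Also, after $P_i$'s line 3, $E$ increases at most once per era. This follows from Invariant 1 when $P_i$ is a candidate, from (F3) when its result is ALARM or STOP, and from (F2) until it has published in a new era. So at most three events occur between the reads.

Every invocation that executes line 6 contains an event before its CS, since it enters after ADVANCE or after the end of an era. If another invocation of $P_j$ had written the same value $v$, then four complete invocations executing line 6 would lie between the reads. This is impossible. ∎

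**Theorem 4.** *The Coded GME Algorithm satisfies Mutual Exclusion and Bounded Exit.*

*Proof.* A process in the CS with result GO owns the current epoch, by (F1) and Invariant 1. All such processes have the same session. A leader is alone in the CS, because processes with GO from the old era have left by Lemma 4, and there are no new ones by (F2). The exit section consists of three writes. ∎

**Theorem 5.** *The Coded GME Algorithm satisfies FCFS.*

*Proof.* Suppose $Q$ doorway precedes $P$, they conflict, and $P$ enters the CS first.

Assume that $P$ is a leader. If $Q$ executed line 6, it remains in $P$'s set pred. Otherwise $Q$ obtained GO in its doorway, and line 45 waits for it to leave. Both cases are contradictions.

So $P$ obtains GO as an owner of some epoch $f$. By Lemma 4 and (F2), $Q$ has completed PUBLISH in the same era, with a result other than STOP, in one of two ways:

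1. in its doorway, before $P$'s invocation began; or
2. in line 15, before the leader that began the era cleared Hold.

Suppose the result was ALARM. In case 1, $P$ reads Alarm $=1$ in line 20. In case 2, no call of ALLOWED succeeds in this era, since Hold is read before Alarm. Either way $P$ does not obtain GO.

Hence $Q$ owns some epoch $g$ when $P$ obtains GO. Their sessions differ, so Invariant 1 gives $f=g-1$. In case 2 we have $g=1$, but epoch 0 has no owner. In case 1, $Q$ wrote all its marks during epoch $f$ before $P$ began. So $P$ can own $f$ only by joining it, and those marks prevent this in line 29. ∎

**Theorem 6.** *The Coded GME Algorithm satisfies Concurrent Entry, with a bound of $O(T^2)$ steps.*

*Proof.* Consider a period in which all active processes have $P_i$'s session $s$. By Lemma 7, Alarm, Stop and Hold are 0 throughout. So $P_i$ is not stopped and does not have the result ALARM. Within $O(T^2)$ steps it enters the CS or is in ADVANCE as a candidate for some epoch $e+1$.

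Take an iteration of ADVANCE that starts in this period. If $E$ becomes $e+1$ before line 37, the loop ends. Otherwise ALLOWED runs within epoch $e$. The claim test passes by Lemma 6, since $\lambda_e\ne s$. If the stream test reads Out$[j]\ne\bot$, then $e\ge u_1\ge u_0+3$ for $P_j$'s call. Lemma 8 then shows that $w_j^e$ is a prefix of $h_j(s)$. So all four tests pass, $P_i$ commits, and the loop ends. Finally, CONFIRM returns GO, because Alarm stays 0. ∎

**Theorem 7.** *The Coded GME Algorithm satisfies Starvation Freedom.*

*Proof.* We first show that every round ends. During line 45, Alarm and Stop are 1, so all calls of PUBLISH, ADVANCE and TAKEHOLD return. Every other process eventually stays idle or parked. During line 48, nobody enters the CS or becomes stopped, so every other process eventually stays idle or ready.

Suppose $P$ never enters the CS. Then it executes line 6. Invocations that begin later keep $P$ in pred and never lead. So there is a last era, in which nobody sets Hold and Hold is eventually 0 forever.

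Suppose Alarm is set in this era. Eventually every process stays inactive or stays in lines 10–12. Among the latter, take the one that executed line 6 first. Its entries in pred belong to invocations that executed line 6 earlier, and all of these end. By Lemma 10 its set pred becomes empty. It then sets Hold, a contradiction.

Suppose Alarm is never set in this era. Then $P$ stays in ADVANCE as a candidate for some $e+1$, and $E=e$ forever. New attempts do not fail, and $P$'s marks prevent them from joining $e$. Eventually every process stays inactive or stays in ADVANCE as a candidate for $e+1$. No Claim then has color $e$, and every Out is $\bot$. So $P$ commits, a contradiction. ∎

**Theorem 8.** *The Coded GME Algorithm uses $O(T)$ registers with at most 9 values each, and its RMR complexity is $O(T^2)$.*

*Proof.* The space bound can be read from Figure 2. The doorway costs $O(T^2)$ by Lemma 9.

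After $P_i$ executes line 6 and until it exits, only invocations that had already begun can lead. So the rest of its invocation meets at most $N+1$ eras. We show that each costs $O(T)$ RMRs.

In one era, line 15 makes at most one attempt, by (F2). Process $P_i$ calls TAKEHOLD at most once, since afterwards Hold stays 1 until the era ends. COMMIT, CONFIRM, line 13, line 46 and the last iteration of ADVANCE each take $O(T)$ steps. Apart from $O(1)$ steps, what remains is reading, in three kinds of periods:

- in ADVANCE, while $E$ is still the epoch of $P_i$'s attempt;
- in lines 10–14 or 45, after Alarm has been set in the era;
- in line 48.

An invocation that begins in such a period cannot end in it. The reasons are, respectively, $P_i$'s marks, lines 19–20, and (F2). Also, $E$ increases at most once in the period. So each other process takes part in at most two invocations and $O(1)$ attempts.

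It follows that each process makes $O(1)$ writes to the registers that $P_i$ is polling. Here we use that, in the first kind of period, Fresh$[c]$ is not cleared, and Label$[c]$, Len$[c]$ and Sample$[c]$ are read only after their last write. Process $P_i$ polls $O(T)$ registers, so each period costs $O(T)$ RMRs. ∎

Theorems 4 through 8 together prove Theorem 3.
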